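# Spurious Group Factors in Exact Exploratory Bi-factor Analysis: Sharp Likelihood Asymptotics for Long Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact exploratory bi-factor analysis maximises the likelihood over all assignments of $J$ items to $G$ group factors, and then selects $G$ by the Bayesian information criterion (BIC). We determine how much fit the global optimum of this search extracts from sampling noise when $J$ is large. The data are Gaussian and follow an extended bi-factor model with a fixed number of group factors, clusters of comparable size, bounded non-degenerate parameters, and well-spread ratios of general to group loadings. The sample size satisfies $N\ge J(\log J)^{10}$, and the candidates satisfy $G\le \sqrt J(\log J)^{-1/4}$.

As $G$ grows, the likelihood ratio statistic against the true structure equals $2J(\log G-h)+o_P(J)$, where $h$ solves an explicit information-minimisation problem in the true group loadings. Consequently, if $\log N=o(J)$ and the candidate set is large enough, the BIC selects $(1+o_P(1))\sqrt{2J/\log N}$ group factors, whatever their true number. Over-selection begins when the largest cluster has size of order $\log N$. Adding $\gamma J$ times the entropy of the fitted partition to the BIC recovers the true structure for every $\gamma>2$, and the constant 2 cannot be lowered.

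**Keywords:** Bi-factor model, exploratory bi-factor analysis, information criterion, overfitting, spin glass

## 1 Introduction

The bi-factor model (Holzinger and Swineford, 1937) explains a set of items by one general factor and several group factors, with each item attached to one group. When the groups are unknown, they can be approximated by rotation (Jennrich and Bentler, 2011, 2012). Qiao, Chen and Ying (2025a) proposed instead to maximise the likelihood over all exact bi-factor structures. They gave conditions under which the population covariance matrix determines the structure, and they chose the number of group factors by the BIC.

Their criterion has an unusual feature. Every item has two loadings whatever the value of $G$, so a new group factor is charged only for its correlations with the other group factors. The penalty therefore does not grow with the length of the test, although the number of structures searched grows exponentially. Bi-factor models have long been suspected of fitting noise (Bonifay and Cai, 2017; Bonifay, Lane and Reise, 2017). It is thus important to know how much fit the search itself produces, and when the group factors it reports are real.

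Existing theory does not settle this. Fang et al. (2021) and Cui and Xu (2026) treat known structures. Qiao, Chen and Ying (2025b) prove consistent recovery of a factor hierarchy, and Nguyen and Hirose (2026) prove consistency of the BIC for finite families of factor models, both with a fixed number of items. The closest results concern network block models. There, Wang and Bickel (2017) and Hu et al. (2020) bound the over-fitted likelihood ratio from above. Hu et al. also point out that the BIC tends to over-select, and they add a penalty proportional to the logarithm of the number of assignments. However, finding what a criterion actually selects requires matching upper and lower bounds, including the term after the leading one.

This paper proves such bounds for exact exploratory bi-factor analysis, for Gaussian data under Conditions 1–3 below. We make three contributions.

First, we find the fit gained by the search. With the correct $G$, the global optimum recovers the true clusters exactly. With a large $G$, it subdivides them and gains $2J(\log G-h)+o_P(J)$. The term $h$ is not obtained by counting partitions alone, because unequal loadings prevent some partitions from fitting noise efficiently.

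Second, we describe the behaviour of the BIC. It is consistent while the largest cluster is below an explicit multiple of $\log N$, and inconsistent above another. When $J/\log N\to\infty$ and enough candidates are offered, it selects about $\sqrt{2J/\log N}$ group factors. No feature of the true model appears in this expression.

Third, we show that a penalty on the entropy of the fitted partition restores consistency, and we find its minimal constant in the sense of Birgé and Massart (2007). Entropy terms of this kind are familiar from classification likelihoods (Biernacki et al., 2000; Daudin et al., 2008).

The link between optimised partitions and spin glasses is known for random graphs (Guimerà et al., 2004; Dembo et al., 2017). We also use the subsystem constraints of Derrida's (1985) generalised random energy model, and Frieze's (1990) combination of a second moment bound with concentration.

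Section 2 states the results, and Section 3 discusses them. The proofs are in the Appendix.

## 2 Likelihood Theory for Exploratory Bi-factor Analysis

### 2.1 Bi-factor Model and the Structure Search

We observe $N$ independent $N(0,\Sigma^*)$ vectors of length $J$, and $S$ is the average of their outer products. For a partition $\mathcal B$ of $\{1,\ldots,J\}$, let $\mathcal M(\mathcal B)$ be the set of matrices $\Sigma=\Lambda\Phi\Lambda^\top+\Psi$ of the following form. The matrix $\Lambda$ has an unrestricted general column and one column supported on each block of $\mathcal B$. The matrix $\Phi$ is a correlation matrix under which the general factor is uncorrelated with the group factors. The matrix $\Psi$ is diagonal and positive. Put

$$l(\Sigma)=N\{\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})-\log\det S-J\},$$

$$l(\mathcal B)=\inf_{\Sigma\in\mathcal M(\mathcal B)}l(\Sigma),\qquad l_G=\min_{|\mathcal B|\le G}l(\mathcal B).$$

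Thus $l_G$ is the optimal value of the constrained problem of Qiao et al. (2025a). Let $\hat{\mathcal B}_G$ be any minimising partition. The candidates are $G=1,\ldots,\bar G$.

The true partition is $\mathcal B^*=\{B_1^*,\ldots,B^*_{G^*}\}$, with block sizes $m_g$, and item $j$ belongs to cluster $g(j)$. Let $a_j$ and $b_j$ be its true general and group loadings, each divided by $\sqrt{\psi_j^*}$. The true parameters may depend on $J$, but the constant $C_0$ below does not.

**Condition 1.** The number $G^*\ge2$ is fixed, and the eigenvalues of $\Phi^*$ are at least $1/C_0$. For all $g$ and $j$, $m_g\ge J/C_0$, $|a_j|\le C_0$ and $1/C_0\le|b_j|\le C_0$.

**Condition 2.** Every interval of length $u$ contains at most $C_0(Ju+\sqrt J)$ of the ratios $a_j/b_j$.

**Condition 3.** $J\to\infty$, $N\ge J(\log J)^{10}$, and $G^*<\bar G\le\sqrt J(\log J)^{-1/4}$.

**Remark 1.** Condition 2 is a quantitative form of the usual requirement that general and group loadings are not proportional. It holds almost surely for large $J$ when the ratios are independent draws from a bounded density, as in the exact bi-factor simulation design of Qiao et al. (2025a). The fitted parameters need not be bounded, and fitted groups may have any size.

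### 2.2 The Fit Gained by the Search

Three quantities enter the main theorem. The first is the entropy of a partition,

$$H(\mathcal B)=\sum_{B\in\mathcal B}\frac{|B|}{J}\log\frac{J}{|B|}.$$

The second is the ground-state energy of the Sherrington–Kirkpatrick model,

$$p_*=\lim_{n\to\infty}n^{-3/2}\,E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}z_{ij}\sigma_i\sigma_j,$$

where the $z_{ij}$ are independent standard normal variables. This positive limit is given by the Parisi formula (see Auffinger and Chen, 2017), and numerically $p_*\approx0.763$. We use it together with

$$m=\max_g m_g,\qquad m_e=\max_g\frac{\big(\sum_{j\in B_g^*}|b_j|\big)^4}{m_g\big(\sum_{j\in B_g^*}b_j^2\big)^2}.$$

Here $m_e\le m$, with equality if $|b_j|$ is constant on a largest cluster.

For the third, let $\mathsf j$ be a uniformly chosen item. A *scaling* consists of a finitely-valued random variable $T$, defined jointly with $\mathsf j$, and a function $\theta\ge0$. We require $g(\mathsf j)$ to be a function of $T$. The scaling is *admissible* if $V=b_{\mathsf j}^2\,\theta(T)$ satisfies

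$$EV=1,\qquad E(V-x)_+\le\frac1{4x}\quad\text{for all }x>0.\tag{1}$$

The inequalities in (1) are equivalent to $E[V;\mathcal E]\le\sqrt{\Pr(\mathcal E)}$ for every event $\mathcal E$. With $\operatorname{MI}$ denoting mutual information, define

$$h=\inf\{\operatorname{MI}(\mathsf j;T):(T,\theta)\text{ is admissible}\}.\tag{2}$$

We write "whp" for "with probability tending to one".

**Theorem 1.** *Suppose that Conditions 1–3 hold. There is $c>0$, and for every $\eta>0$ there is $G_0=G_0(\eta,G^*,C_0)$, such that the following hold whp.*

*(a) For $G<G^*$, $l_G\ge l_{G^*}+cN$. For $G^*\le G\le\bar G$, the partition $\hat{\mathcal B}_G$ refines $\mathcal B^*$, so that $\hat{\mathcal B}_{G^*}=\mathcal B^*$, and*

$$l_{G^*}-l_G\le2J\{H(\hat{\mathcal B}_G)-H(\mathcal B^*)\}+\eta J.$$

*(b) With one extra group factor,*

$$2p_*^2\,m_e-\eta J\le l_{G^*}-l_{G^*+1}\le2m\log2+\eta J.$$

*(c) For all $G_0\le G\le\bar G$,*

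$$\big|\,l_{G^*}-l_G-2J(\log G-h)\,\big|\le\eta J.$$

Theorem 1 is proved in Appendix C.1.

**Remark 2.** Since $T$ determines $g(\mathsf j)$, we have $h\ge H(\mathcal B^*)$. A variable with mean one whose values differ by a factor of at most 2 satisfies $E[V;\mathcal E]\le2p/(1+p)\le\sqrt p$, where $p=\Pr(\mathcal E)$. Also, (1) is preserved under mixtures. Hence $T=(g(\mathsf j),\lfloor\log_2b_{\mathsf j}^2\rfloor)$ with $\theta=1/E(b_{\mathsf j}^2\mid T)$ is admissible, and $h$ is bounded. Taking $T=g(\mathsf j)$ shows that $h=H(\mathcal B^*)$ whenever the $b_j^2$ within each cluster differ by a factor of at most 2.

**Remark 3.** In (2), $V$ represents an item's share of the spurious covariance. Within a fitted group, this share is proportional to $b_j^2$. Constraint (1) says that no set of items may carry more of the spurious fit than its own assignments can generate. To meet it, the search may have to sort items by their loadings, and $h$ is the resulting loss of entropy.

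### 2.3 Selecting the Number of Group Factors

Qiao et al. (2025a) select the minimiser $\hat G$ of

$$\mathrm{BIC}_G=l_G+\tfrac12G(G-1)\log N.$$

**Theorem 2.** *Suppose that Conditions 1–3 hold.*

*(a) If $\limsup m/(G^*\log N)<1/(2\log2)$, then $\hat G=G^*$ whp.*

*(b) If $\liminf m_e/(G^*\log N)>1/(2p_*^2)$, then $\hat G>G^*$ whp.*

*(c) If $J/\log N\to\infty$ and $\bar G\to\infty$, then*

$$\frac{\hat G}{\min\{\bar G,\sqrt{2J/\log N}\}}\to1\quad\text{in probability}.$$

**Remark 4.** The constants in (a) and (b) are about 0.72 and 0.86. In the bi-factor simulations of Qiao et al. (2025a), $m/(G^*\log N)$ is below 0.3, which agrees with the good performance they report. Condition 3 allows $\bar G$ to exceed $\sqrt{2J/\log N}$ by a diverging factor.

Theorem 1(a) suggests a correction that needs no further model fitting. Let $\hat G_\gamma$ minimise

$$\mathrm{BIC}_G+\gamma JH(\hat{\mathcal B}_G)$$

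over the same candidates.

**Theorem 3.** *Suppose that Conditions 1–3 hold.*

*(a) If $\gamma>2$, then whp $\hat G_\gamma=G^*$ and $\hat{\mathcal B}_{\hat G_\gamma}=\mathcal B^*$.*

*(b) If $0\le\gamma<2$, $J/\log N\to\infty$ and $\bar G\to\infty$, then $\hat G_\gamma\to\infty$ in probability.*

Theorems 2 and 3 are proved in Appendix C.2.

**Remark 5.** The analogue of the correction of Hu et al. (2020) is $\gamma J\log G$. No fixed $\gamma$ makes it consistent for all models satisfying our conditions. Take $G^*>\gamma/p_*^2$, equal $|b_j|$, one cluster containing half of the items, and $\log N=o(J)$. By Theorem 1(b), one extra factor gains at least $p_*^2J-o_P(J)$, but it costs at most $\gamma J/G^*+o(J)$.

**Remark 6.** The search also affects goodness-of-fit testing. The nominal chi-squared reference distribution for $l_G$ has standard deviation $(1+o(1))J$, and its mean changes by $o(J)$ over the candidate set. Thus, for large $G$, the search improves the apparent fit by about $2(\log G-h)$ nominal standard deviations, although every added factor is spurious.

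## 3 Discussions

Under our conditions, the structure search is reliable when the number of group factors is correct, but each subdivision of a true cluster can fit a large amount of noise. The resulting spurious groups are nested within the true ones. They may therefore look like meaningful subdimensions of an established scale. The criterion of Theorem 3 removes them.

The results have several limitations. They concern the global optimum, which an augmented Lagrangian algorithm need not find. They are asymptotic, we report no numerical experiments, and the power of the logarithm in Condition 3 has not been optimised. They assume Gaussian data and a fixed number of well-separated true factors.

Two boundary questions remain open. One is the exact threshold between parts (a) and (b) of Theorem 2. The other is the case $\gamma=2$ of Theorem 3.

# Appendix

## A Local Approximation of the Likelihood

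### A.1 Notation and Preliminary Facts

Conditions 1–3 hold throughout, and $J$ is large. Constants $c,C>0$ depend only on $G^*$ and $C_0$ unless stated otherwise. Terms written $o(J)$ are uniform over partitions.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_1$ for the nuclear norm. The vector $x_B$ and the matrix $A[I,I']$ are obtained by setting all entries outside the indicated sets to zero. The space $\operatorname{Sym}(\mathcal U)$ consists of the symmetric matrices with columns in $\mathcal U$.

Let $\mathcal V(\alpha,\beta,\mathcal B)=\operatorname{span}\{\alpha,\ \beta_B:B\in\mathcal B\}$. Allowing singular $\Phi$ does not change $l(\mathcal B)$. With this convention,

$$\mathcal M(\mathcal B)=\{\Psi+M:\ M\succeq0,\ M\in\operatorname{Sym}(\mathcal V(\alpha,\beta,\mathcal B))\text{ for some }\alpha,\beta\},\tag{A1}$$

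where $\Psi$ is positive diagonal. Indeed, regressing the group factors on the general factor removes their correlation with it, and only adds a combination of the $\beta_B$ to $\alpha$.

The problem is invariant under rescaling of the items, so we take $\Psi^*=\mathbb I$. From now on, $\Lambda$ and $\Phi$ denote the true values, with columns indexed by $0,\ldots,G^*$. Row $j$ of $\Lambda$ is $a_je_0+b_je_{g(j)}$.

**Separated pairs.** Let $|\mathcal B|\le G\le\bar G$. Each $B_g^*$ contains at least $cJ$ disjoint pairs $\{j,k\}$, each lying within one block of $\mathcal B$, such that

$$|a_jb_k-a_kb_j|\ge c/G.\tag{A2}$$

To see this, take a maximal disjoint family of within-block pairs in $B_g^*$ whose ratios differ by at least $c_1/G$. In each block, the ratios of the remaining items of $B_g^*$ lie in an interval of length $c_1/G$. So at most $C_0(c_1J+G\sqrt J)\le m_g/2$ items remain if $c_1$ is small.

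Applied to $\mathcal B^*$, (A2) shows that all singular values of $\Lambda$ have order $\sqrt J$. Let $P$ be the projection onto its column space, and let $Q=\mathbb I-P$. Then $P_{jj}\le C/J$.

**Whitening and tangent directions.** Write $\tilde A=\Sigma^{*-1/2}A\Sigma^{*-1/2}$. Since $Q\Sigma^{*\pm1/2}=Q$, the matrix $\tilde A-A$ has bounded rank. Put

$$\mathcal U_{\mathcal B}=\operatorname{span}\{a_B,b_B:B\in\mathcal B\},$$

and let $P_*$ project onto $\mathcal U_{\mathcal B^*}$. Whitening preserves $\operatorname{Sym}(\mathcal U_{\mathcal B})$ when $\mathcal B$ refines $\mathcal B^*$.

Let $\mathcal T$ consist of the matrices $\tilde A$ with

$$A=D+\dot\Lambda\Phi\Lambda^\top+\Lambda\Phi\dot\Lambda^\top,$$

where $D$ is diagonal, $\dot\Lambda$ has the true bi-factor zero pattern, and $P_*\dot\Lambda=0$. Then $\dim\mathcal T\le3J$, and

$$\|D\|+\|\dot\Lambda\|\le C\|\tilde A\|.\tag{A3}$$

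For $D$, use $Q\tilde AQ=QDQ$ and $\|DP\|\le C\|D\|/\sqrt J$. For $\dot\Lambda$, use $Q\tilde A=QD\Sigma^{*-1/2}+\dot\Lambda\Phi\Lambda^\top\Sigma^{*-1/2}$, where all singular values of $\Phi\Lambda^\top\Sigma^{*-1/2}$ have order one.

**The noise matrix.** Let $W=\sqrt N(\tilde S-\mathbb I)$. For a standard normal vector $z$ and a symmetric matrix $A$,

$$\Pr\{z^\top Az-\operatorname{tr}A>2\|A\|\sqrt x+2\|A\|_{op}x\}\le e^{-x}\tag{A4}$$

(Boucheron et al., 2013, Example 2.12).

Let $w(\mathcal S)$ be the norm of the projection of $W$ onto a fixed $n$-dimensional space $\mathcal S$ of symmetric matrices. Apply (A4) on a $\kappa$-net of its unit sphere. With probability at least $1-e^{-x}$,

$$w(\mathcal S)\le(1-\kappa)^{-1}(2\sqrt y+2y/\sqrt N),\qquad y=x+n\log(3/\kappa).$$

For $x\le2J\log J$, the choices $\kappa=1/2$ and $\kappa=(\log J)^{-2}$ give, respectively,

$$w(\mathcal S)^2\le C(x+J)\ \text{ if }n\le4J,\qquad \tfrac12w(\mathcal S)^2\le2x+o(J)\ \text{ if }n\le10\bar G^2.\tag{A5}$$

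Put $\mathcal S_{\mathcal B}=\mathcal T+\operatorname{Sym}(\mathcal U_{\mathcal B})$. By (A5), whp

$$\|\operatorname{diag}W\|^2+w(\mathcal S_{\mathcal B^*})^2\le CJ,\qquad\max_{|\mathcal B|\le\bar G}w(\mathcal S_{\mathcal B})^2\le CJ\log J.\tag{A6}$$

Let $W^\circ$ be a Gaussian orthogonal ensemble, normalised so that $\operatorname{Var}\langle W^\circ,A\rangle=2\|A\|^2$ for symmetric $A$. We can couple it with $W$ so that whp

$$\|W-W^\circ\|_{op}\le C(J/\sqrt N+\sqrt{\log J}),\qquad\|W\|_{op}\le3\sqrt J.\tag{A7}$$

For this we use the matrix models of Dumitriu and Edelman (2002). The spectrum of $W^\circ$ has the law of that of a tridiagonal matrix with $N(0,2)$ diagonal entries and off-diagonal entries $\chi_{J-1},\ldots,\chi_1$. The spectrum of $N\tilde S$ has the law of that of $LL^\top$, where $L$ is bidiagonal with diagonal $\chi_N,\ldots,\chi_{N-J+1}$ and subdiagonal $\chi_{J-1},\ldots,\chi_1$.

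Whp every $\chi_k$ here is within $C\sqrt{\log J}$ of $\sqrt k$. The tridiagonal models of $W$ and $W^\circ$ are then both within $C(J/\sqrt N+\sqrt{\log J})$, in operator norm, of the matrix with zero diagonal and off-diagonal entries $\sqrt{J-1},\ldots,1$. That matrix has operator norm at most $2\sqrt J$. Both ensembles are orthogonally invariant, so we may attach the same Haar eigenvectors to their ordered eigenvalues. Weyl's inequality gives (A7).

Finally, put $\Delta=\tilde\Sigma-\mathbb I$ and $\varepsilon=\|\Delta\|$. If $\varepsilon\le1/2$ and (A7) holds, expanding $\log\det(\mathbb I+\Delta)$ and $(\mathbb I+\Delta)^{-1}$ gives

$$l(\Sigma^*)-l(\Sigma)=\sqrt N\langle W,\Delta\rangle-\tfrac12N\varepsilon^2+O\{N\varepsilon^2(\varepsilon+\sqrt{J/N})\}.\tag{A8}$$

### A.2 Bi-factor Matrices Near the Truth

**Lemma 1.** *Fix $\varepsilon_0\in(0,1/2]$. Whp, every $\Sigma\in\mathcal M(\mathcal B)$ with $|\mathcal B|\le\bar G$ and $\varepsilon\ge\varepsilon_0$ satisfies $l(\Sigma)\ge l(\Sigma^*)+c(\varepsilon_0)N$, where $c(\varepsilon_0)>0$.*

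*Proof.* Let $K=\tilde\Sigma^{-1}-\mathbb I$, with eigenvalues $k_i>-1$. Then $\|K\|\ge\varepsilon_0/2$ and

$$N^{-1}\{l(\Sigma)-l(\Sigma^*)\}=\sum_i\{k_i-\log(1+k_i)\}+N^{-1/2}\langle W,K\rangle.$$

The sum is at least $c\min(\|K\|^2,\|K\|)\ge c\varepsilon_0\|K\|/2$. By (A7), the last term is at least $-0.1\sum_i|k_i|$. If some $k_i\ge4J$, the whole expression is therefore at least $J$. So assume that $\|K\|_{op}\le4J$.

For fixed $\mathcal B$, the entries of $\Sigma$ are cubic polynomials in at most $4J$ parameters. Hence $K_{jk}=p_{jk}/\det\Sigma$, where both polynomials have degree at most $3J$. The signs of

$$p_{jk}-u\det\Sigma,\qquad u\in J^{-3}\mathbb Z\cap[-4J,4J],$$

determine $K$ to within $J^{-2}$ in Frobenius norm. Any $s$ polynomials of degree at most $d$ in $n\le s$ variables take at most $(Cds/n)^n$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Counting partitions as well, the possible $K$ thus have a $J^{-2}$-net of size $\exp(CJ\log J)$.

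By (A4) on this net and (A7), whp all of them satisfy

$$N^{-1/2}\langle W,K\rangle\ge-C\sqrt{J\log J/N}\,\|K\|-o(1).$$

The result follows. ∎

The next lemma is deterministic. Its constants do not depend on the number of blocks.

**Lemma 2.** *There is $\varepsilon_0>0$ with the following property. If $|\mathcal B|\le\bar G$, $\Sigma\in\mathcal M(\mathcal B)$ and $\varepsilon\le\varepsilon_0$, then $\mathcal B$ refines $\mathcal B^*$, and:*

*(i) $\Delta=\Delta_1+\Delta_2+\Delta_3$, where $\Delta_1\in\mathcal T$, $\Delta_2\in\operatorname{Sym}(\mathcal U_{\mathcal B})$, $\|\Delta_1\|+\|\Delta_2\|\le C\varepsilon$ and $\|\Delta_3\|_1\le C\varepsilon^2$.*

*(ii) Up to a matrix of rank at most $C$, $\Delta_2$ equals $\sum_{B,B'}\Gamma_{BB'}b^\circ_Bb_{B'}^{\circ\top}$. Here $b_j^\circ/b_j=1+o(1)$ uniformly, $\Gamma$ is symmetric, and its restriction to the non-singleton blocks is positive semidefinite.*

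*(iii) If $\mathcal B=\mathcal B^*$, then $\Sigma$ has a representation (A1) with $\|\beta-b\|\le C\varepsilon$.*

*Proof.* The proof has four steps. Write $G=|\mathcal B|$.

*Step 1: the true loadings are close to the fitted space.* Take a representation (A1). Enlarging $\mathcal V=\mathcal V(\alpha,\beta,\mathcal B)$ if necessary, assume that all $\beta_B\ne0$. Let $\Pi$ project onto $\mathcal V$.

Let $D$ be diagonal, with $D_{jj}=0$ if $\{j\}\in\mathcal B$ and $D_{jj}=\psi_j-1$ otherwise. Since $0<\psi_j\le\Sigma_{jj}\le C$, we have $\|D\|\le C\sqrt J$. Put

$$M^*=\Lambda\Phi\Lambda^\top,\qquad F=\Sigma-\Sigma^*-D,\qquad M_1=M^*+F.$$

The matrix $M_1$ differs from $M$ only in the diagonal entries of singleton blocks. Hence

$$(\mathbb I-\Pi)M_1=0.\tag{A9}$$

Let $Z=\Lambda(\Lambda^\top\Lambda)^{-1}$. Its rows have norm at most $C/J$, and $\|\Sigma^{*1/2}Z\|_{op}\le C$. We have $(\Sigma-\Sigma^*)Z=\Lambda K_1+K_2$, where $K_1=Z^\top(\Sigma-\Sigma^*)Z$ and $K_2=Q(\Sigma-\Sigma^*)Z$ have norm at most $C\varepsilon$. Multiplying (A9) by $Z$ gives

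$$(\mathbb I-\Pi)\Lambda(\Phi+K_1)=(\mathbb I-\Pi)(DZ-K_2).$$

Therefore

$$\xi:=\|(\mathbb I-\Pi)\Lambda\|\le C(\varepsilon+\|D\|/J).\tag{A10}$$

In particular, $\xi$ is as small as we need when $\varepsilon_0$ is small.

*Step 2: the partition is a refinement.* Write $\Pi\Lambda=\alpha t^\top+\sum_B\beta_Bt_B^\top$. For each $g$, one of the pairs in (A2) has its two rows of $\Pi\Lambda$ within $C\xi/\sqrt J$ of its rows of $\Lambda$. The latter two rows have smallest singular value at least $c/G$, and $G\le\sqrt J$. So the former two are independent, and their span is $\operatorname{span}(t,t_B)$ for their block $B$.

It follows that $t\neq0$ and that $t/\|t\|$ is within $C\xi G/\sqrt J$ of $\operatorname{span}(e_0,e_g)$. Using two values of $g$ and rescaling, we obtain

$$t=e_0+\tau,\qquad\tau_0=0,\qquad\|\tau\|\le C\xi G/\sqrt J.$$

Replace $\alpha$ by $\alpha+\sum_Bt_{B0}\beta_B$, and $t_B$ by $t_B-t_{B0}t$. This changes neither $\mathcal V$ nor $\Pi\Lambda$, and it makes $\alpha$ the general column of $\Pi\Lambda$. For $j\in B$, we now have

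$$\beta_jt_B=b_je_{g(j)}-a_j\tau+r_j,\qquad\sum_j\|r_j\|^2\le C\xi^2.$$

These vectors are parallel within a block, and $|b_j|\ge c$. So $g(j)$ has a single value $g$ on $B$.

Rescale $\beta_B$ and $t_B$ so that $t_{Bg}=1$, and put $b_j^\circ=b_j-\tau_{g(j)}a_j$. Then

$$\|\alpha-a\|+\|\beta-b^\circ\|\le C\xi,\qquad\|t_B-e_g\|\le C\xi.\tag{A11}$$

Also $b^\circ_j/b_j=1+o(1)$, since $\bar G=o(\sqrt J)$.

*Step 3: the residual variances.* Let $\alpha^\perp=\alpha-\sum_B\rho_B\beta_B$ be the component of $\alpha$ orthogonal to all $\beta_B$. The $\rho_B$ and the entries of $\alpha^\perp$ are bounded. Replacing $b$ by $b^\circ$ leaves the determinants in (A2) unchanged. Hence

$$\|\alpha^\perp\|\ge\Big\|a-\sum_B\rho_Bb_B^\circ\Big\|-C\xi\ge c\sqrt J/\bar G-C\xi\to\infty.$$

For $j$ in a non-singleton block $B$, this gives $\Pi_{jj}=\beta_j^2/\|\beta_B\|^2+o(1)\le1-c$. Thus

$$\|(\mathbb I-\Pi)DQ\|^2\ge\sum_jD_{jj}^2(1-\Pi_{jj}-P_{jj})\ge c\|D\|^2.$$

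By (A9), $(\mathbb I-\Pi)DQ=(\mathbb I-\Pi)\Sigma^{*1/2}\Delta Q$. Moreover, $\|(\mathbb I-\Pi)\Sigma^{*1/2}\|_{op}^2\le1+C\xi^2$. So $\|D\|\le C\varepsilon$, and (A10) gives $\xi\le C\varepsilon$.

If $G=G^*$, then $\|b^\circ-b\|\le C\sqrt J\|\tau\|\le C\varepsilon$, which proves (iii).

*Step 4: linearisation.* Define a linear map $X$ by $X\alpha=\alpha-a$, $X\beta_B=(\beta-b^\circ)_B$, and $X=0$ on $\mathcal V^\perp$. Evaluating it on the orthogonal basis $\{\alpha^\perp,\beta_B\}$ gives $\|X\|\le C\varepsilon$. By (A11), $X\Lambda=X\Pi\Lambda$ is within $C\varepsilon^2$ of

$$\dot\Lambda_0=(\alpha-a)e_0^\top+\sum_g(\beta-b^\circ)_{B_g^*}e_g^\top.$$

In particular, $\|X\Sigma^{*1/2}\|\le C\varepsilon$.

The matrix $M_0=(\mathbb I-X)M_1(\mathbb I-X)^\top$ has columns in $\mathcal V(a,b^\circ,\mathcal B)\subset\mathcal U_{\mathcal B}$, and

$$\Sigma-\Sigma^*=D+XM^*+M^*X^\top+(M_0-M^*)+(XF+FX^\top-XM_1X^\top).$$

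Since $\|\tilde F\|\le C\varepsilon$ and $\|\tilde M_1\|_{op}\le C$, the last bracket has nuclear norm at most $C\varepsilon^2$ after whitening. Replacing $X\Lambda$ by $\dot\Lambda_0$ in $XM^*+M^*X^\top$ causes an error of the same size. These errors form $\Delta_3$.

Let $\Delta_1\in\mathcal T$ be given by $D$ and $\dot\Lambda=(\mathbb I-P_*)\dot\Lambda_0$. This $\dot\Lambda$ has the required zero pattern because $P_*$ is block diagonal over $\mathcal B^*$. Let $\Delta_2$ be the whitened sum of $M_0-M^*$ and the terms involving $P_*\dot\Lambda_0$. This proves (i).

The coefficient matrix of $M_0$ in $(a,b_B^\circ)$ is that of $M_1$ in $(\alpha,\beta_B)$. It is positive semidefinite up to changes in the diagonal entries of singleton blocks. Dropping the terms involving $a$ proves (ii). ∎

### A.3 Bounds on the Likelihood Gain

Write $\operatorname{gain}(\mathcal B)=l(\mathcal B^*)-l(\mathcal B)$. A *refinement* will mean a refinement of $\mathcal B^*$ with at most $\bar G$ blocks. By Lemmas 1 and 2, whp every other partition with at most $\bar G$ blocks satisfies

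$$\operatorname{gain}(\mathcal B)\le-cN.\tag{A12}$$

**Lemma 3.** *(i) Whp the following holds for every refinement $\mathcal B$ and every $\Sigma\in\mathcal M(\mathcal B)\setminus\{\Sigma^*\}$ with $l(\Sigma)\le l(\Sigma^*)$. With $U=(\Delta_1+\Delta_2)/\|\Delta_1+\Delta_2\|$,*

$$\varepsilon\le C\langle W,U\rangle/\sqrt N,\qquad l(\Sigma^*)-l(\Sigma)\le\tfrac12\langle W,U\rangle^2+o(J).$$

*(ii) Given at most $\exp(J^{0.6})$ non-empty deterministic families $\mathcal F$ of refinements, whp each of them satisfies*

$$\max_{\mathcal B\in\mathcal F}\operatorname{gain}(\mathcal B)\le2\log|\mathcal F|+o(J).$$

*Proof.* By Lemma 1, we may take $\varepsilon$ below any fixed constant. Put $\varepsilon'=\|\Delta_1+\Delta_2\|=\varepsilon+O(\varepsilon^2)$. Lemma 2 and (A8) give

$$l(\Sigma^*)-l(\Sigma)=\sqrt N\varepsilon'\langle W,U\rangle-\tfrac12N\varepsilon'^2\{1+O(\varepsilon+\sqrt{J/N})\}.$$

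This is non-negative, which gives the bound on $\varepsilon$. By (A6), the relative error in braces is $O\{(\log J)^{-4}\}$, and $\langle W,U\rangle^2\le CJ\log J$. Maximising over $\varepsilon'$ proves (i).

Next, let $(D,\dot\Lambda)$ represent the projection of $W/\sqrt N$ onto $\mathcal T$. By (A3), (A6) and (A8), the matrix $\mathbb I+D+(\Lambda+\dot\Lambda)\Phi(\Lambda+\dot\Lambda)^\top\in\mathcal M(\mathcal B^*)$ shows that

$$l(\Sigma^*)-l(\mathcal B^*)\ge\tfrac12w(\mathcal T)^2-o(J).$$

Together with (i), this gives

$$\operatorname{gain}(\mathcal B)\le\tfrac12w(\mathcal S_{\mathcal B}\cap\mathcal T^\perp)^2+o(J).$$

This space has dimension at most $3\bar G^2$. Apply (A5) with $x=\log|\mathcal F|+J^{2/3}$ and take a union bound. ∎

**Lemma 4.** *Whp the following holds for every refinement $\mathcal B$. Let $A\succeq0$ have columns in $\operatorname{span}\{b_B:B\in\mathcal B\}$ and satisfy $\|A\|=1$. Put $\zeta=\|P_*A\|+\|\operatorname{diag}A\|$. If $0\le y\le\min\{\langle W,A\rangle,\,2\sqrt{J\log J}\}$, then*

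$$\operatorname{gain}(\mathcal B)\ge\tfrac12y^2-C\zeta(y^2+J)-o(J).$$

*Proof.* Choose $\Sigma_0\in\mathcal M(\mathcal B^*)$ with $l(\Sigma_0)\le\min\{l(\Sigma^*),l(\mathcal B^*)+1\}$. By Lemma 3 and (A6), $\Delta_0=\tilde\Sigma_0-\mathbb I$ has norm at most $C\sqrt{J/N}$. Take $\beta$ from Lemma 2(iii), and put $R=\operatorname{diag}(\beta_j/b_j)$. By (A1),

$$\Sigma_1=\Sigma_0+yN^{-1/2}RAR\in\mathcal M(\mathcal B).$$

Let $A'$ be the whitened version of $RAR$, and put $\zeta'=\zeta+\sqrt{J/N}$. We have $\|R-\mathbb I\|\le C\sqrt{J/N}$ and $\|PA\|\le\zeta$, so $\|A'-A\|_1\le C\zeta'$.

By Lemma 2(i) and (A3), $\Delta_0$ is, up to an error of norm $CJ/N$, the sum of a diagonal matrix and a matrix $K$ with $(\mathbb I-P_*)K(\mathbb I-P_*)=0$. Both have norm at most $C\sqrt{J/N}$. Thus $\sqrt N|\langle\Delta_0,A'\rangle|\le C\zeta'\sqrt J$. Now (A8) yields

$$l(\Sigma_0)-l(\Sigma_1)=y\langle W,A'\rangle-y\sqrt N\langle\Delta_0,A'\rangle-\tfrac12y^2\|A'\|^2+o(J),$$

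and the result follows from (A7). ∎

## B The Gain with Many Group Factors

### B.1 Stability of the Variational Problem

Call a scaling *$\delta$-admissible* if $EV\ge1-\delta$ and $E(V-x)_+\le1/(4x)+\delta$ for all $x>0$. Such a scaling satisfies $|EV-1|\le\delta$ and

$$E[V;V>x]\le2E(V-x/2)_+\le1/x+2\delta.\tag{B1}$$

To *round* it, we round $\theta$ down to a multiple of $\delta$, truncate it at $1/\delta$, and replace $T$ by the pair consisting of $g(\mathsf j)$ and the rounded value. By (B1), the result is $C\delta$-admissible. It has at most $C\delta^{-2}$ values, and its mutual information is no larger.

**Lemma 5.** *For every $\eta>0$ there are $\delta,\kappa>0$ and $n<\infty$, not depending on $J$, with the following property. Every $\delta$-admissible scaling can be replaced by an admissible one that has at most $n$ values, has mutual information larger by at most $\eta$, and satisfies*

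$$\tfrac12+\kappa\le V\le\frac1\kappa,\qquad E(V-x)_+\le\frac{1-\kappa}{4x}+\kappa(1-x)_+\quad(x>0).\tag{B2}$$

*Proof.* Let $p$ be small and put $\kappa=p^2$. Choose $\delta$ so that the rounded scaling is $\kappa^3$-admissible, and work with that scaling. With $\phi(x)=(2x-1)^2/(4x)$, we have

$$E(x-V)_+=E(V-x)_+-EV+x\le\phi(x)+2\kappa^3.$$

Taking $x=1/2+2\kappa$ gives $\Pr(V<1/2+\kappa)\le10\kappa$.

Discard the outcome if $V\notin[1/2+\kappa,1/\kappa]$, or if an independent event of probability $p$ occurs. By (B1), both the discard probability $p'$ and $1-E[V;\text{kept}]$ equal $p+O(p^2)$.

On discarded outcomes, replace $T$ by a new symbol recording $g(\mathsf j)$ and $k=\lfloor\log_{1.1}b_{\mathsf j}^2\rfloor$. Give this symbol the value $\theta=u\,(1.1)^{-k}$, with $u$ chosen so that the new variable $V'$ has mean one. For small $p$, $V'\in[0.8,1.2]$ on these outcomes.

For $x\ge1$, we have $(1.2-x)_+\le0.8/(4x)$. Hence, for $1\le x\le1/\kappa$,

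$$E(V'-x)_+\le\frac{1-p+0.8p'}{4x}+\kappa^3\le\frac{1-\kappa}{4x}.$$

For $1/2+\kappa\le x\le1$, we have $(x-0.8)_+\le0.8\phi(x)$ and $\phi(x)\ge\kappa^2$. Hence

$$E(x-V')_+\le(1-p+0.8p')\phi(x)+2\kappa^3\le(1-\kappa)\phi(x),$$

which is equivalent to the second inequality of (B2). The remaining values of $x$ follow from the range of $V'$. Since $(1-x)_+\le1/(4x)$, the new scaling is admissible.

Finally, the new symbol is a function of $T$ and of a variable that equals $k$ on discarded outcomes and a fixed extra symbol otherwise. That variable has entropy $O(p\log(1/p))$, which is at most $\eta$ for small $p$. ∎

### B.2 Upper Bound

**Lemma 6.** *For every $\eta>0$ there is $G_0$ such that whp, for all $G_0\le G\le\bar G$, every refinement with at most $G$ blocks has gain at most $2J(\log G-h+2\eta)$.*

*Proof.* Fix a small $\delta$, depending on $\eta$. Call a refinement *regular* if the block containing $\mathsf j$, with some choice of $\theta$, is a $\delta$-admissible scaling. We treat regular and irregular refinements separately.

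*Regular refinements.* Label the blocks by elements of $\{1,\ldots,G\}$, and let $T$ be the rounded scaling. Put $Y=(g(\mathsf j),\lfloor\log_{1+\delta}b_{\mathsf j}^2\rfloor)$. Both variables take values in fixed finite sets.

Fix the joint law of $(Y,T)$ and the map from labels to values of $T$. There are $e^{o(J)}$ choices. Let $p_t=\Pr(T=t)$, and let $G_t$ labels be mapped to $t$. With $H(T\mid Y)$ denoting conditional entropy, the number of labelled partitions with these data is at most

$$e^{JH(T\mid Y)}\prod_tG_t^{Jp_t}\le\exp\big[J\{\log G-\operatorname{MI}(Y;T)\}\big].$$

Here we used $\sum_tp_t\log(G_t/G)\le\sum_tp_t\log p_t$.

Draw $\mathsf j'$ uniformly from the items with the same value of $Y$ as $\mathsf j$. With respect to $\mathsf j'$, the pair $(T,\theta/(1+\delta))$ is a $C\delta$-admissible scaling with mutual information $\operatorname{MI}(Y;T)$. By Lemma 5, $\operatorname{MI}(Y;T)\ge h-\eta$ if $\delta$ is small. Lemma 3(ii) now gives the bound for all regular refinements.

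*Irregular refinements.* We show that their gain is at most $(2-\delta^2)J\log G$ for large $G$. This suffices because $h$ is bounded. In the rest of the proof, $o(1)$ tends to zero as $G\to\infty$, uniformly over $G\le\bar G$. Put $\omega=2\sqrt{J\log G}$.

For a set $I$ of items, let $\mathcal U_{\mathcal B,I}=\operatorname{span}\{a_{B\cap I},b_{B\cap I}:B\in\mathcal B\}$. There are $2^J$ sets $I$, and at most $G^{|I|}$ such spaces for each. By (A5), whp the following hold for all $G$, $\mathcal B$ and $I$:

$$\begin{aligned}w(\operatorname{Sym}(\mathcal U_{\mathcal B,I}))&\le\omega\{\sqrt{|I|/J}+o(1)\},\\ w(\operatorname{Sym}(\mathcal U_{\mathcal B,I}+\mathcal U_{\mathcal B,I^c}))&\le\omega\{1+o(1)\}.\end{aligned}\tag{B3}$$

Since $l(\mathcal B^*)\le l(\Sigma^*)$, it is enough to bound $\langle W,U\rangle$ for $U$ as in Lemma 3. By Lemma 2,

$$U=K+D+L,$$

where $K$ has the product form of Lemma 2(ii), $D$ is diagonal with $\|D\|\le C$, and $L$ has rank at most a constant $r$.

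Let $I_0$ be the union of the blocks of size at most $\sqrt J$, so that $|I_0|=o(J)$. Let $I_1$ be its complement. Obtain $A_1$ from $K[I_1,I_1]$, and $A_2$ from $K[I_1,I_0]$, by deleting the $r$ leading terms of the singular value decomposition. Then $A_1\succeq0$.

Let $\Pi_1$ project onto $\operatorname{span}\{b_B^\circ:B\subset I_1\}$. These blocks are large, so $\|\Pi_1D\Pi_1\|\le CJ^{-1/4}$. The Eckart–Young theorem gives

$$\|A_1\|\le\|\Pi_1(U-D)\Pi_1\|\le\|U[I_1,I_1]\|+o(1),\qquad\|A_2\|\le\|U[I_1,I_0]\|.$$

Hence $A=A_1+A_2+A_2^\top$ lies in $\operatorname{Sym}(\mathcal U_{\mathcal B})$ and has norm at most $1+o(1)$.

The difference $U-A$ is the sum of three matrices of bounded norm: $D$, the matrix $\Delta_2[I_0,I_0]/\|\Delta_1+\Delta_2\|$, and a matrix of bounded rank. Applying (A6), (B3) and (A7) to these, respectively, gives

$$\langle W,U\rangle\le\langle W,A\rangle+o(\omega).\tag{B4}$$

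If $A=0$, we are done. Otherwise, rescale $A$ to have norm one, and put

$$v_j=\sum_k(A_1)_{jk}^2+2\sum_k(A_2)_{jk}^2.$$

These numbers sum to one and vanish on $I_0$. Within each block, they are proportional to $(b_j^\circ)^2=b_j^2\{1+o(1)\}$. Use the constants of proportionality, normalised so that $EV=1$, as $\theta$. By irregularity, some $x>0$ satisfies $E(V-x)_+>1/(4x)+\delta$. The set $I\subset I_1$ of items with $V>x$ then satisfies

$$\sum_{j\in I}v_j\ge\sqrt{|I|/J}+\delta-o(1).\tag{B5}$$

Put $I^+=I\cup I_0$ and $\rho=\|A[I^+,I^+]\|^2$. Let

$$p=\|A_1\|^2,\qquad u_1=\sum_{j\in I}\sum_k(A_1)_{jk}^2,\qquad u_2=2\|A_2[I,I_0]\|^2\le1-p.$$

The entrywise square of $A_1$ is positive semidefinite. The Cauchy–Schwarz inequality for this matrix gives $\|A_1[I,I]\|^2\ge u_1^2/p$. Therefore, reading $0/0$ as zero,

$$\rho\ge\frac{u_1^2}{p}+\frac{u_2^2}{1-p}\ge(u_1+u_2)^2=\Big(\sum_{j\in I}v_j\Big)^2.\tag{B6}$$

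Let $(x_1,x_2)$ be the coordinates of $W/\omega$ along the orthogonal unit directions of $A[I^+,I^+]$ and $A-A[I^+,I^+]$, with $x_2=0$ if $\rho=1$. By (B3), (B5) and (B6),

$$x_1^2+x_2^2\le1+o(1),\qquad x_1\le\sqrt\rho-\delta+o(1).$$

So $(x_1,x_2)$ is at distance at least $\delta-o(1)$ from the unit vector $(\sqrt\rho,\sqrt{1-\rho})$. It follows that

$$\langle W,A\rangle/\omega=\sqrt\rho\,x_1+\sqrt{1-\rho}\,x_2\le1-\delta^2/2+o(1).$$

With (B4) and Lemma 3(i), this proves the claim. ∎

### B.3 Lower Bound

We use two facts about centred Gaussian vectors of length $n$. If all variances are at most $v$, each tail of the maximum about its mean is bounded by $e^{-x^2/(2v)}$ (Boucheron et al., 2013). If the covariance matrices of two such vectors differ entrywise by at most $\zeta$, their expected maxima differ by at most $2\sqrt{\zeta\log n}$ (Chatterjee, 2005).

**Lemma 7.** *For every $\eta\in(0,1/2)$ there is $G_0$ such that whp, for all $G_0\le G\le\bar G$, some refinement with at most $G$ blocks has gain at least $2J(\log G-h-6\eta)$.*

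*Proof.* Constants in this proof may depend on $\eta$. Put

$$s=\sqrt{2J(\log G-h-5\eta)}.$$

*Step 1: a family of partitions.* By Lemma 5, there is an admissible scaling with at most $n$ values that satisfies (B2) and has mutual information at most $h+2\eta$. Let $p_t=\Pr(T=t)$. Allocate

$$G_t=\lfloor G\{(1-\eta)p_t+\eta/n\}\rfloor$$

distinct labels to the value $t$. For large $G$, $G_t\ge(1-\eta)Gp_t+cG$. Give each such label $k$ the weight $\theta_k=\theta(t)/(1+J^{-1/3})$.

Independently for each item $j$, draw $T_j$ from the law of $T$ given $\mathsf j=j$, and then draw $\sigma_j$ uniformly from the labels allocated to $T_j$. Let $q$ be the law of $\sigma$. Every $\sigma$ in its support defines a refinement with at most $G$ blocks. The variable $-\log q(\sigma)$ has mean at least $J(\log G-h-4\eta)$ and variance at most $CJ$.

Let $\Omega$ consist of the $\sigma$ in the support that meet three requirements:

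1. $q(\sigma)\le e^{-s^2/2}$.
2. No label is used more than $12J/G$ times.
3. For all $x\ge0$, $J^{-1}\sum_j(b_j^2\theta(T_j)-x)_+$ is within $J^{-1/3}$ of $E(V-x)_+$.

Then $q(\Omega)\ge1/2$. This follows from Chebyshev's inequality, Chernoff's inequality with $J/G\ge\sqrt J$, and Hoeffding's inequality on a grid of values of $x$, respectively.

For $\sigma\in\Omega$, put $v_j=b_j^2\theta_{\sigma_j}$ and $F_\sigma(I)=J^{-1}\sum_{j\in I}v_j$. The total $F_\sigma^{\rm tot}=F_\sigma(\{1,\ldots,J\})$ lies in $[1-2J^{-1/3},1]$. We claim that, for some $\kappa'\in(0,1)$,

$$F_\sigma(I)^2\le f-\kappa'f(1-f),\qquad f=|I|/J.\tag{B7}$$

For $f$ near zero, use $F_\sigma(I)\le f/\kappa$. For $f$ near one, use $F_\sigma(I)\le1-(1+\kappa)(1-f)/2$. For the remaining $f$, the point $x=1/(2\sqrt f)$ lies in a compact subset of $(1/2,\infty)$. Then (B2) gives

$$F_\sigma(I)\le xf+E(V-x)_++J^{-1/3}\le\sqrt f-c.$$

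*Step 2: an auxiliary Gaussian process.* With all the $z$ variables independent and standard normal, define on $\Omega$

$$\mathcal H(\sigma)=\frac1J\sum_{i,j}\sqrt{v_iv_j}\,z_{ij}(\sigma_i,\sigma_j)+\sqrt{1-(F_\sigma^{\rm tot})^2}\;z(\sigma).$$

This has variance one. Let $\mathcal H_I(\sigma)$ be the part of the sum with $i,j\in I$, which has variance $\rho=F_\sigma(I)^2$. If $\sigma'\ne\sigma$ agrees with $\sigma$ exactly on $I$, then $\mathcal H_I(\sigma)$ is the only part they share.

Let $H_2$ be the binary entropy, and put $z_f=\{2JH_2(f)+4\log J\}^{1/2}$. Call $\sigma$ *good* if $s\le\mathcal H(\sigma)\le s+1$ and, for every $I$,

$$\mathcal H_I(\sigma)-\rho\,\mathcal H(\sigma)\le z_f\sqrt{\rho(1-\rho)}.$$

The left sides are jointly independent of $\mathcal H(\sigma)$ and have variances $\rho(1-\rho)$. A union bound shows that $\sigma$ is good with probability at least $\pi_s/2$, where

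$$\pi_s=\Pr\{s\le N(0,1)\le s+1\}\ge e^{-s^2/2-Cs}.$$

Let $\sigma'\ne\sigma$ agree with $\sigma$ exactly on $I$. Condition on the variables entering $\mathcal H(\sigma)$, and apply the exponential Markov inequality with parameter $s$ to the rest of $\mathcal H(\sigma')$. This gives

$$\Pr(\sigma,\sigma'\text{ good})\le\pi_s\exp\{-\tfrac12s^2(1-\rho)+s+sz_f\sqrt{\rho(1-\rho)}\}.$$

Bound the last term by $\kappa's^2\rho(1-\rho)/8+2z_f^2/\kappa'$. The resulting exponent increases in $\rho$, so (B7) yields

$$\Pr(\sigma,\sigma'\text{ good})\le\pi_s\exp\{-\tfrac12s^2(1-f)-\tfrac14\kappa's^2f(1-f)+CJH_2(f)+Cs\}.\tag{B8}$$

This also holds for $\sigma'=\sigma$.

Each label has probability at most $C/G$ at each item. Using requirement 1 as well, the $q$-mass of the $\sigma'\in\Omega$ with agreement fraction $f$ is at most

$$e^{JH_2(f)}\min\{(C/G)^{fJ},\ G^{(1-f)J}e^{-s^2/2}\}\le\exp\{-\tfrac12s^2f+CJH_2(f)\}.\tag{B9}$$

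Let $\mathcal Z=\sum_{\sigma\in\Omega}q(\sigma)\mathbf 1(\sigma\text{ good})$, so that $E\mathcal Z\ge\pi_s/4$. By (B8) and (B9),

$$\log\frac{E\mathcal Z^2}{(E\mathcal Z)^2}\le Cs+J\max_f\{CH_2(f)-cf(1-f)\log G\}\le Cs+CJG^{-c}.$$

So $\max\mathcal H\ge s$ with probability at least $\exp(-Cs-CJG^{-c})$. Gaussian concentration then forces

$$E\max_\Omega\mathcal H\ge s-C\sqrt{s+JG^{-c}}\ge s-C\sqrt J/\log G.\tag{B10}$$

*Step 3: realising the process by bi-factor matrices.* Let $d=\lceil(\log G)^8\rceil$, so that $d^2\le G$ for large $G$. There are $y_1,\ldots,y_G\in\mathbb R^d$, each of norm at most 2, such that

$$\Big\|\sum_{k,k'}\nu_{kk'}y_ky_{k'}^\top-\frac{\operatorname{tr}\nu}{d}\,\mathbb I\Big\|\le\frac{CG\log G}{d}\tag{B11}$$

for every non-negative $G\times G$ matrix $\nu$ whose row and column sums are at most one.

To prove this, draw the $y_k$ independently from $N(0,\mathbb I/d)$. Their norms are all at most 2 with probability tending to one. Every such $\nu$ is a convex combination of partial permutation matrices (Mirsky, 1959), so it suffices to treat these, of which there are at most $(G+1)^G$. For one of them and a $d\times d$ matrix $K$ of norm one, $\sum\nu_{kk'}y_k^\top Ky_{k'}$ is a quadratic form in standard normal variables. Its mean is $\operatorname{tr}\nu\operatorname{tr}K/d$, and its matrix has Frobenius norm at most $\sqrt G/d$ and operator norm at most $1/d$. Apply (A4) with $x=CG\log G$ on a $1/2$-net of at most $5^{d^2}$ matrices $K$. This proves (B11).

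Fix such vectors. Let $X_\sigma$ be the $J\times d$ matrix with rows $b_j\sqrt{\theta_{\sigma_j}}\,y_{\sigma_j}^\top$, and put

$$A_\sigma=\sqrt d\,J^{-1}X_\sigma X_\sigma^\top.$$

This matrix is positive semidefinite, with columns in the span of the $b_B$ over the blocks of $\sigma$.

If $\sigma,\sigma'\in\Omega$ agree exactly on $I$, then $J^{-1}X_\sigma^\top X_{\sigma'}=\sum\nu_{kk'}y_ky_{k'}^\top$ for a non-negative matrix $\nu$ with trace $F_\sigma(I)$. By requirement 2, its row and column sums are at most $C/G$. Hence (B11) gives

$$\langle A_\sigma,A_{\sigma'}\rangle=F_\sigma(I)^2+O\{(\log G)^{-3}\},\qquad\|A_\sigma\|_{op}\le C(\log G)^{-3}.\tag{B12}$$

The covariances of $\langle W^\circ,A_\sigma\rangle/\sqrt2$ therefore differ from those of $\mathcal H$ by at most $C(\log G)^{-3}$. Since $\log|\Omega|\le J\log G$, the expected maxima differ by at most $C\sqrt J/\log G$. By concentration, a downward deviation of that size has probability at most $\exp\{-cJ/(\log J)^2\}$, which allows a union bound over $G$.

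Also $\|A_\sigma\|_1\le C\sqrt d$. By (A7) and Condition 3, replacing $W^\circ$ by $W$ costs at most $C\sqrt J/\log G$. With (B10), whp for all $G_0\le G\le\bar G$,

$$\max_{\sigma\in\Omega}\langle W,A_\sigma\rangle\ge\sqrt2\,s-C\sqrt J/\log G.$$

By (B12), $\|A_\sigma\|=1+O\{(\log G)^{-3}\}$ and $\|P_*A_\sigma\|\le C(\log G)^{-3}$. Moreover, $\|\operatorname{diag}A_\sigma\|\le C\sqrt{d/J}$. Lemma 4, applied to $A_\sigma/\|A_\sigma\|$, gives a gain of at least

$$s^2-CJ/\sqrt{\log G}-o(J).$$

This proves the lemma for large $G_0$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

(a) By (A12), whp $l_{G^*}=l(\mathcal B^*)$, the bound for $G<G^*$ holds, and $\hat{\mathcal B}_G$ is a refinement for $G\ge G^*$.

Group the refinements into families according to their block sizes within each true cluster. There are at most $(G^*J+1)^{\bar G}\le\exp(J^{0.6})$ families. By the entropy bound for multinomial coefficients, the family of $\mathcal B$ has at most $\exp[J\{H(\mathcal B)-H(\mathcal B^*)\}]$ members. Lemma 3(ii) gives the inequality in (a), with error $o(J)$.

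(b) If a refinement splits $B_g^*$ into $k_g$ blocks, then

$$J\{H(\mathcal B)-H(\mathcal B^*)\}\le\sum_gm_g\log k_g\le m(|\mathcal B|-G^*)\log2.\tag{C1}$$

With (a), this gives the upper bound.

For the lower bound, take a cluster $g$ attaining $m_e$. For signs $\sigma_j$, put $x_j=b_j\sigma_j$ on $B_g^*$ and $x_j=0$ elsewhere, and let $A_\sigma=xx^\top/\|x\|^2$. The function

$$(c_{ij})\mapsto E\max_\sigma\sum_{i<j}c_{ij}z_{ij}\sigma_i\sigma_j$$

is convex and invariant under permutations of the items. The signs of the $b_j$ can be absorbed into $\sigma$. Replacing each $c_{ij}=|b_i||b_j|$ by the average over pairs then cannot increase the function. Therefore

$$E\max_\sigma\langle W^\circ,A_\sigma\rangle\ge2p_*\sqrt{m_e}-o(\sqrt J).$$

By concentration and (A7), the maximiser $\hat\sigma$ for $W^\circ$ satisfies $\langle W,A_{\hat\sigma}\rangle\ge2p_*\sqrt{m_e}-o_P(\sqrt J)$.

The law of $W^\circ$ is invariant under conjugation by diagonal sign matrices, so $\hat\sigma$ is uniform up to a global sign. Hence $E\|P_*x\|^2\le C$ at $\hat\sigma$, and $\|P_*A_{\hat\sigma}\|=o_P(1)$. Also $\|\operatorname{diag}A_{\hat\sigma}\|\le C/\sqrt J$. Apply Lemma 4 to the partition that splits $B_g^*$ according to $\hat\sigma$.

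(c) This follows from (A12) and Lemmas 6 and 7, after reducing $\eta$. ∎

### C.2 Proofs of Theorems 2 and 3

By Theorem 1(a), whp none of the criteria selects $G<G^*$, because $J+\log N=o(N)$.

*Proof of Theorem 2.* For $G>G^*$, the BIC penalty exceeds that of $G^*$ by at least $(G-G^*)G^*\log N$, with equality at $G^*+1$.

Under (a), $J=O(\log N)$. By (C1), the gain is at most $2m(G-G^*)\log2+o(\log N)$, which is smaller than this increase. Under (b), Theorem 1(b) and $m_e\ge cJ$ give $\mathrm{BIC}_{G^*+1}<\mathrm{BIC}_{G^*}$ whp.

For (c), let $G_1=\lfloor\min\{\bar G,\sqrt{2J/\log N}\}\rfloor\to\infty$, and put $u=G_1^2\log N/(2J)\le1$. Fix $\eta$ and the corresponding $G_0$. For $G<G_0$, Theorem 1 gives

$$\mathrm{BIC}_G-l_{G^*}\ge-2J\log G_0-\eta J,\qquad\mathrm{BIC}_{G_1}-l_{G^*}\le-2J\log G_1+CJ.$$

So these values of $G$ are not selected. For $G\ge G_0$ and $x=G/G_1$, the term $h$ cancels in Theorem 1(c), and

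$$\frac{\mathrm{BIC}_G-\mathrm{BIC}_{G_1}}J\ge u(x^2-1)-\frac{u(x-1)}{G_1}-2\log x-2\eta.$$

If $x\le1$, the right side is at least $x^2-1-2\log x-2\eta$. A candidate with $x>1$ exists only when $u=1-O(1/G_1)$. The right side is then at least $\{1-o(1)\}(x^2-1)-2\log x-2\eta$.

The function $x^2-1-2\log x$ is bounded away from zero outside any neighbourhood of 1, and it grows like $x^2$. Since $\eta$ is arbitrary, $\hat G/G_1\to1$ in probability. ∎

*Proof of Theorem 3.* (a) By Theorem 1(b) and the monotonicity of $l_G$, whp $l_{G^*}-l_G\ge cJ$ for every $G>G^*$. For small $\eta$, Theorem 1(a) then gives

$$\gamma J\{H(\hat{\mathcal B}_G)-H(\mathcal B^*)\}\ge\frac\gamma2(l_{G^*}-l_G-\eta J)>l_{G^*}-l_G.$$

So $G^*$ is selected, and its fitted partition is $\mathcal B^*$.

(b) Take $G_1$ as above. Since $H(\hat{\mathcal B}_{G_1})\le\log G_1$, the criterion at $G_1$ is whp at most

$$l_{G^*}-(2-\gamma)J\log G_1+CJ.$$

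For any fixed $K$, its value at every $G\le K$ is whp at least $l_{G^*}-2J\log K-J$. Since $G_1\to\infty$, we have $\hat G_\gamma>K$ whp. ∎
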